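\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Completing Low-Rank Matrices to Relative Accuracy\\ With Application to Bandits with Unknown Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees for noisy matrix completion are additive, so they say nothing about entries that are smaller than the noise on the large ones. We study completion when a query returns an entry up to a factor $1\pm\gamma$ and entries must be estimated up to a factor $1\pm\eps$. We show that for any $m\times n$ matrix of rank $r$, \emph{every} entry in all but $s$ rows can be estimated in this sense from $\tO(r^3(m+n)/s)$ adaptive queries per row, provided that $\gamma\le\eps/(400r^2)$. We assume nothing about incoherence or conditioning, and the dependence on the dynamic range of the entries is polylogarithmic. For fixed rank and $m=O(n)$, the number of queries is optimal up to logarithmic factors. The result extends to matrices in which each row has been passed through its own unknown bi-Lipschitz function. Such matrices can have full rank.

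As an application, we consider contextual bandits with $m$ contexts and $n$ arms whose mean rewards are $f_i(\ip{u_i}{v_j})$, where the vectors $u_i,v_j\in\R^r$ and all $m$ link functions $f_i$ are unknown. We obtain regret $\tO(\kappa^2r^5\sqrt{(m+n)T})$, where $\kappa$ bounds the ratio between the slopes of each link. The dependence on $m$, $n$ and $T$ is optimal up to logarithmic factors. Our bounds concern queries and regret; the algorithms use exhaustive search.
\end{abstract}

\section{Introduction}
Matrix completion is the task of reconstructing a low-rank matrix from a few of its entries. It is a standard model for recommendation and for localization from distance measurements. Its theory is well developed when the observations are exact \cite{CR09,KMO10,KS13}. It is also well developed for additive noise, where each entry can be estimated up to an additive error \cite{AFWZ20,CCFMY20}.

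This paper is about relative error. Distances, probabilities and floating-point numbers are usually known to a few significant digits, and the entries of interest are often the smallest ones. We work in the following model, and we write $N=m+n$ throughout.

\begin{definition}[Completion to relative accuracy]\label{def:model}
Let $G\in[-1,1]^{m\times n}$ be unknown and let $\gamma,\eps,\delta\in(0,1)$. An adversary fixes a matrix $Y$ with
\[
|Y(e)-G(e)|\le\gamma\,(|G(e)|+\delta)\qquad\text{for every entry } e=(i,j).
\]
In each \emph{round}, a randomized algorithm may query one entry of $Y$ in each row. At the end it outputs a matrix $\hG$. A row is \emph{recovered} if $|\hG(e)-G(e)|\le\eps(|G(e)|+\delta)$ for all entries $e$ of that row.
\end{definition}

The floor $\delta$ should be thought of as tiny, since our bounds depend on it only through $\log(1/\delta)$. If $\eps<1/3$ and the nonzero entries have magnitude at least $\delta$, then a recovered row reveals its signs and its zeros exactly. Earlier methods give relative accuracy under one of two assumptions.
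\begin{itemize}
\item The answers are exact, or even the large entries are observed with additive error below $\eps\delta$. Additive guarantees, such as those for adaptive completion \cite{KS13,KS14,BZ16}, can then be used.
\item The matrix holds the distances of a metric of low doubling dimension. The triangle inequality can then be used, at a cost exponential in the dimension \cite{KSW09,Sli07}.
\end{itemize}
Neither assumption holds in the following example of rank three. There are $n$ lines and $n$ points in the plane, and a query measures the signed distance from a point to a line with a small constant relative error. We would like to know which points lie on which lines. There may be $n^{4/3}$ incidences, and a measurement of a distant pair is too coarse to confirm any of them. This leads to two questions.
\begin{enumerate}
\item \emph{Can an arbitrary low-rank matrix be completed to relative accuracy from a nearly linear number of queries that have only relative accuracy?}
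\item \emph{Is this still possible when each row is reported on its own unknown nonlinear scale?}
\end{enumerate}

Relative error also arises in online learning. An arm that is worse than the current one by $g$ costs $g$ per pull, so a learner can afford to measure large differences only coarsely. Lee et al.\ \cite{Lee23} and Jedra et al.\ \cite{Jedra24} ask whether contextual bandits with an unknown reward matrix of rank $r$ admit regret $\tO(\mathrm{poly}(r)\sqrt{NT})$. Exact low rank is a fragile assumption, because different users turn the same utility into a rating in different ways. Our third question is therefore a stronger form of theirs: \emph{is this regret achievable when every context has its own unknown link function?}

\subsection{Our contributions}
We prove that the answer to each question is yes. The notation $\tO(\cdot)$ hides factors that are polylogarithmic in $N,r,\kappa,1/\eps,1/\delta,1/\beta$ and $T$, where $\beta$ is the failure probability. The algorithms are given these parameters. They do not run in polynomial time.

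\subsubsection{Completion to relative accuracy}

\begin{theorem}[Low-rank matrices]\label{thm:plain}
Let $G$ have rank at most $r$, let $\gamma\le\eps/(400r^2)$, and let $0<s\le m$. There is an algorithm that uses $\tO(r^3N/s)$ rounds and, with probability at least $1-\beta$, recovers all but at most $s$ rows.
\end{theorem}

Three comments may help in reading the theorem. (1) With $s=m/100$, a total of $\tO(r^3N)$ queries recovers every entry in $99\%$ of the rows. We know of no earlier $o(mn)$ bound for general rank-$r$ matrices when $\gamma$ is constant and $\delta$ is polynomially small. (2) Some rows must be given up, since $\Omega(n/s)$ rounds are needed even for rank one and exact answers. (3) Adaptivity is necessary, and $\gamma$ must decrease polynomially with $r$. The last two comments are proved in Section~\ref{sec:lower}.

\medskip\noindent\textbf{Unknown links.} The second question concerns the following class.

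\begin{definition}[Warped matrices]\label{def:warped}
A matrix $G$ is \emph{$(r,\kappa)$-warped} if $G(i,j)=f_i(L(i,j))$, where $L$ is a real matrix of rank at most $r$ and the links $f_i:\R\to\R$ satisfy
\[
x-y\le f_i(x)-f_i(y)\le\kappa(x-y)\qquad\text{for all }x\ge y.
\]
\end{definition}

Rows of $L$ can be rescaled, so the condition only bounds the ratio between the largest and smallest slope of each link. The links need not be smooth or related to one another. For any $\kappa>1$, a $(1,\kappa)$-warped matrix can have full rank.

\begin{theorem}[Warped matrices]\label{thm:warped}
Let $G$ be $(r,\kappa)$-warped, let $\gamma\le\eps/(400\kappa r^2)$, and let $0<s\le m$. There is an algorithm that uses $\tO(\kappa^2r^6\eps^{-2}N/s)$ rounds and, with probability at least $1-\beta$, recovers all but at most $s$ rows.
\end{theorem}

\subsubsection{An algorithm for bandits with unknown links}

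\begin{definition}[Contextual bandit]
There are $m$ contexts, $n$ arms, and an unknown matrix $M\in[0,1]^{m\times n}$. At each time $t\le T$, a context $i_t$ is drawn independently from an unknown distribution $\nu$. The learner sees $i_t$ and pulls an arm $j_t$. It receives an independent draw from the reward distribution of $(i_t,j_t)$, which has mean $M(i_t,j_t)$ and is $1$-subgaussian. The regret is $\E\sum_{t\le T}\big(\max_jM(i_t,j)-M(i_t,j_t)\big)$.
\end{definition}

The published bounds that we know for this model assume that $M$ itself has low rank. For rank $r$, Lee et al.\ \cite{Lee23} obtain regret $\tO(N^{1/(3r+2)}T^{(3r+1)/(3r+2)})$. Jedra et al.\ \cite{Jedra24} obtain $\tO(r^{5/4}N^{3/4}\sqrt T)$ with an efficient algorithm, for incoherent and well-conditioned $M$ and nearly uniform $\nu$. Neither result applies to a warped matrix, which leaves the unstructured bound $O(\sqrt{mnT})$.

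\begin{theorem}\label{thm:bandit}
There is an algorithm whose regret is $\tO(\kappa^2r^5\sqrt{NT})$ for every $(r,\kappa)$-warped matrix $M$ and every context distribution $\nu$.
\end{theorem}

For $m,n,r\ge2$ and $T\ge N$, regret $\Omega(\sqrt{NT})$ is unavoidable even with identity links. This is the standard bandit lower bound \cite{LS20}, applied to one problem with $n$ arms and to $m$ problems with two arms. Thus $m$ unknown functions cost only logarithmic factors in the dependence on $m$, $n$ and $T$.

\subsection{Our techniques}

\paragraph{Previous completion algorithms}
Adaptive algorithms read a few landmark columns and express the other entries through them \cite{KS13,KS14}. A small entry is then computed as a difference of large numbers, and it inherits their errors. Another option is to fit a low-rank matrix $h$ to a random sample. A counting argument, as in \cite{SAJ04}, shows that $h$ is accurate on most entries. However, it does not say which entries are wrong, and every row may contain some. We distinguish two levels of accuracy.

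\begin{definition}[Clean and gross entries]\label{def:clean}
For a matrix $h$, put $w_h(e)=|h(e)|+\delta$. An entry $e$ is \emph{clean} for $h$ if $|Y(e)-h(e)|\le3\gamma w_h(e)$, and \emph{unclean} otherwise. It is \emph{gross} for $h$ if $|Y(e)-h(e)|>\eps w_h(e)/4$.
\end{definition}

One query decides both properties. If we could enclose the gross entries in a known set containing a quarter of all entries, we could accept $h$ elsewhere and recurse on that set. The difficulty is that the set $E$ of open entries soon becomes a sparse bipartite graph, which need not contain even a complete $2\times2$ submatrix. Suppose each row has $D$ open entries, one of which is gross. A direct search costs about $D$ queries per row, far more than we can afford.

\paragraph{High-level idea of our algorithm}
We show that gross entries cannot be placed freely. The error of $h$ is itself of low rank, say $\ip{u_i}{v_j}$. Imagine that we knew $u_i$ for $\mathrm{poly}(r)\cdot N/D$ random rows. A typical column $j$ meets several of these rows in $E$. If those entries are clean, then $v_j$ has small inner product with the whole symmetric convex hull of their vectors. A gross entry $(i,j)$ therefore forces $u_i$ to lie far outside the hull of column $j$.

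We do not know $u_i$, but we expect it to lie in a mild dilation of the hull for almost all columns of its row. Call any vector with this property \emph{plausible}. The plausible vectors have a basis in which all of them have bounded coefficients. Hence there is one small set of columns outside which \emph{all} plausible vectors behave well. The union of these sets over the rows is a \emph{container} for the gross entries.

The container depends only on the sampled vectors. For fixed rank there are thus only $\exp(\tO(N/D))$ containers, and $\tO(N/D)$ examples of gross entries suffice to choose a good one. We never learn the vectors themselves. Each example costs about $D$ queries, so the total is $\tO(N)$.

Two more steps are needed. The sampled rows may be unclean in the very columns that matter, and we remove such rows by reading short pieces of a few columns. For warped matrices, we split each row according to the value predicted by $h$. Within one part, the unknown link contributes a single unknown number, which becomes one more coordinate of $u_i$.

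\subsection{Other related work}
Hazan et al.\ \cite{HKKMS23} complete a large subset of the entries under an arbitrary sampling distribution. Kelner et al.\ \cite{KLLST23} complete most rows and columns without incoherence. Both measure additive error, averaged over entries. Ganti, Balzano and Willett \cite{GBW15} bound the mean squared error under one unknown monotone link.

Several ingredients of our proof have known origins. Fingerprints and containers come from the study of independent sets \cite{KW82,BMS15,ST15}. The leave-one-out argument in Lemma~\ref{lem:container} is of the kind used by Clarkson \cite{Cla95} and by Kane et al.\ \cite{KLMZ17}, in settings where the vectors are known. Barycentric spanners were introduced to learning by Awerbuch and Kleinberg \cite{AK08}.

Bandits whose reward matrix has only $r$ distinct rows are treated in \cite{PSSJ23,Lee23,LZ26}. Jain and Pal \cite{JP23} study the model in which all contexts act simultaneously, and obtain $\sqrt T$ regret for rank one. We use their model as an intermediate step. From \cite{Lee23} we take the grouping of contexts by frequency and the idea of learning smaller groups of contexts less accurately. Liu, Kang and Lee \cite{LKL26} study an unknown link when the arms have observed features.

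\paragraph{Layout of the paper}
Section~\ref{sec:prelim} collects tools and constructs the class of predictors. Section~\ref{sec:completion} proves Theorems~\ref{thm:plain} and~\ref{thm:warped}, and Section~\ref{sec:bandit} proves Theorem~\ref{thm:bandit}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminary Notations and Tools}\label{sec:prelim}

We prove the two completion theorems together. The \emph{plain case} is that of Theorem~\ref{thm:plain}, where we put $\kappa=1$, and the \emph{warped case} is that of Theorem~\ref{thm:warped}. Increasing $\gamma$ only weakens the assumption on $Y$, so we take $\gamma=\eps/(400\kappa r^2)$. We write $\mathrm{absconv}(S)$ for the convex hull of $S\cup(-S)\cup\{0\}$.

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $W$ be a sum of independent $\{0,1\}$ variables with mean $\mu$. Then $\Pr[W\le\mu/2]\le e^{-\mu/8}$, and $\Pr[W\ge2\mu']\le e^{-\mu'/3}$ for all $\mu'\ge\mu$.
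\end{lemma}

\begin{lemma}[Barycentric spanner \cite{AK08}]\label{lem:spanner}
Every finite family of vectors in $\R^\rho$ has a subfamily of at most $\rho$ vectors such that each member of the family is a linear combination of them with coefficients in $[-1,1]$.
\end{lemma}
\begin{proof}
Choose from the family a basis of its span with maximum volume, and apply Cramer's rule.
\end{proof}

The next lemma is the only place where the two cases differ. It provides a finite class of predictors whose errors are governed by inner products in low dimension.

\begin{lemma}[Predictors]\label{lem:net}
There are integers $A$ and $\rho\le3r$, a finite class $\cH$ of matrices, and a finite set $X\subset\R^\rho$ with $1\le\ln|X|=\tO(\rho)$, all depending only on the parameters, with the following properties.
\begin{enumerate}
\item Some $h^*\in\cH$ satisfies $|G(e)-h^*(e)|\le\frac32\gamma w_{h^*}(e)$ for all $e$.
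\item Every $h\in\cH$ determines a partition of each row into at most $A$ parts, called \emph{strips}. There are vectors $u_\sigma\in X$ for the strips and $v_j\in\R^\rho$ for the columns such that, for an entry $e$ in strip $\sigma$ and column $j$, the number $Z(e)=\ip{u_\sigma}{v_j}$ satisfies
\[
|Z(e)|-\gamma\delta\le|G(e)-h(e)|\le\kappa|Z(e)|+\gamma\delta .
\]
\end{enumerate}
In the plain case, $A=1$ and $\ln|\cH|=\tO(rN)$. In the warped case, $A=\tO(\kappa r^2/\eps)$ and $\ln|\cH|=\tO(\kappa r^2N/\eps)$.
\end{lemma}

\begin{proof}
In the plain case let $L=G$ and $r_1=r$. In the warped case, subtract $f_i^{-1}(0)$ from row $i$ of $L$ and shift $f_i$ accordingly. Then $f_i(0)=0$, the rank of $L$ is at most $r_1=r+1$, and $|L(e)|\le|G(e)|\le1$.

Applying Lemma~\ref{lem:spanner} to the rows of $L$ gives $L=UV^\top$, where $U$ and $V$ have $r_1$ columns and entries in $[-1,1]$. Let $\xi=\gamma\delta/(6\kappa r_1)$ and $\Gamma=\xi\mathbb{Z}\cap[-2,2]$. Round $U$ and $V$ towards zero to matrices $U',V'$ over $\Gamma$, and put $L'=U'V'^\top$. Then
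\[
|L'(e)-L(e)|\le2r_1\xi=\gamma\delta/(3\kappa).
\]
Let $\cL$ be the set of all products of an $m\times r_1$ matrix and an $r_1\times n$ matrix over $\Gamma$. It contains $L'$, and $\ln|\cL|=\tO(rN)$. In both cases we take $X=\Gamma^\rho$.

\emph{Plain case.} Take $\cH=\cL$ and $h^*=L'$, and let the strips be the rows. The matrix $Z=h-L'$ factors over $\Gamma$ with $\rho=2r$. Both properties follow from the last display.

\emph{Warped case.} Let $y_a=\delta((1+\gamma)^a-1)$ for integers $a\ge0$, so that $y_{a+1}-y_a=\gamma(y_a+\delta)$. Let $\Lambda$ be the set of numbers $\pm y_a$ in $[-2,2]$, and let $A=|\Lambda|=O(\gamma^{-1}\ln(3/\delta))$. Let $\cH$ consist of the matrices $h$ over $\Lambda$ for which there is $L''\in\cL$ such that each row of $h$ is a nondecreasing function of the same row of $L''$. Given $L''$, a row of $h$ is determined by how often it takes each value. Hence $|\cH|\le|\cL|(n+1)^{Am}$.

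Define $h^*(i,j)$ by rounding $f_i(L'(i,j))\in[-2,2]$ towards zero to $\Lambda$. Then $h^*\in\cH$ and $|G(e)-h^*(e)|\le\gamma\delta/3+\gamma w_{h^*}(e)$, which gives the first property.

For $h\in\cH$, a strip $\sigma$ is the set of entries of a row $i$ on which $h$ takes a given value $y$. Let $c=f_i^{-1}(y)\in[-2,2]$, and let $c'\in\Gamma$ be within $\xi$ of $c$. Put $\rho=r+2$, $u_\sigma=(U'_i,c')$ and $v_j=(V'_j,-1)$. For $e\in\sigma$, the number $Z(e)=L'(e)-c'$ is within $3r_1\xi\le\gamma\delta/\kappa$ of $L(e)-c$. By Definition~\ref{def:warped}, $|L(e)-c|\le|G(e)-y|\le\kappa|L(e)-c|$. The second property follows.
\end{proof}

Given $h$, define the \emph{tolerance} $\tau(e)=6\gamma w_h(e)$. The algorithm knows the strips and the tolerances. It does not know $u_\sigma$ or $v_j$.

\begin{lemma}\label{lem:labels}
Every entry is clean for $h^*$. Moreover, for every $h\in\cH$ and every entry $e$:
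\begin{enumerate}
\item if $e$ is clean, then $|Z(e)|\le\tau(e)$;
\item if $e$ is gross, then $|Z(e)|>\rho^2\tau(e)$;
\item if $e$ is not gross, then $|h(e)-G(e)|\le\eps(|G(e)|+\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit $e$ and write $w=w_h$ and $\Delta=|G-h|$. Note that $\delta\le w$ and $|Y-G|\le\gamma(w+\Delta)$. Thus
\begin{equation}\label{eq:Yh}
|Y-h|\le(1+\gamma)\Delta+\gamma w .
\end{equation}
For $h^*$ we have $\Delta\le\frac32\gamma w$, so the right side is at most $3\gamma w$.

If $e$ is clean, then $\Delta\le3\gamma w+\gamma(w+\Delta)$. Hence $\Delta\le5\gamma w$ and $|Z|\le\Delta+\gamma\delta\le\tau$.

If $|Z|\le\rho^2\tau$, then $\Delta\le7\kappa\rho^2\gamma w$. By \eqref{eq:Yh}, $|Y-h|\le9\kappa\rho^2\gamma w\le\eps w/4$, so $e$ is not gross.

If $e$ is not gross, then $\Delta\le\frac\eps4(|G|+\delta+\Delta)+\gamma(|G|+\delta)$. Rearranging gives the third claim.
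\end{proof}

\section{The algorithm for matrix completion}\label{sec:completion}

\textsc{Complete} (Algorithm~\ref{alg:complete}) maintains a set of open entries and a bound $D$ on their number in any row. It repeatedly passes the rows with more than $D/2$ open entries to \textsc{Screen} (Algorithm~\ref{alg:screen}). That procedure returns a predictor $h$ and a small set $C$ of entries on which $h$ should not be trusted.

\begin{algorithm}[ht]
\caption{\textsc{Complete}: recovering all but $s$ rows}\label{alg:complete}
\begin{algorithmic}[1]
\State $J\gets\lceil1+\log_2m\rceil\lceil1+\log_2n\rceil$; \ $s_0\gets s/(2J)$; \ $\beta_0\gets\beta/(4J)$
\State $D\gets n$; declare all entries open
\While{$D>N/s_0$}
  \While{the set $R$ of rows with more than $D/2$ open entries has $|R|\ge s_0$}
    \State $E\gets$ the open entries in the rows of $R$; \ $(h,C)\gets\textsc{Screen}(R,E,D)$
    \State set $\hG=h$ on $E\setminus C$ and close these entries
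  \EndWhile
  \State abandon the rows of $R$, closing their entries with arbitrary values; \ $D\gets D/2$
\EndWhile
\State query the remaining open entries and set $\hG=Y$ on them
\end{algorithmic}
\end{algorithm}

Consider one call to \textsc{Screen}, and let $m_0=|R|$. We have $m_0\ge s_0$ and $N/s_0<D\le n$, and $E$ has at most $D$ entries in each row. The parameters of the call are
\begin{gather*}
I=\Big\lceil16\ln\frac{mn}{\beta_0}\Big\rceil,\qquad \eta=\frac1{16I},\qquad
k=\Big\lceil\frac{8A\rho^2N}{\eta D}\Big\rceil,\qquad d=\Big\lceil\frac{m_0D}{N}\Big\rceil,\\
\theta=\frac{\eta m_0}{64k},\qquad \lambda=\frac d\theta,\qquad z=\frac{\eta m_0D}{4\lambda}.
\end{gather*}
The numbers rounded up in $k$ and $d$ are at least $1$. Therefore
\begin{equation}\label{eq:params}
k\le\frac{16A\rho^2N}{\eta D},\qquad d\le\frac{2m_0D}N,\qquad\lambda\le\frac{2^{11}A\rho^2}{\eta^2}.
\end{equation}
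We cut each column of $E$ into as few \emph{blocks} of at most $d$ entries as possible. There are at most $n+|E|/d\le2N$ blocks. Once $h$ has been chosen, we intersect its strips with $E$. A strip and a block then share at most one entry. We write $\sigma(e)$ and $b(e)$ for the strip and the block of $e$.

\begin{definition}[Fingerprints and containers]\label{def:container}
A \emph{fingerprint} is a sequence $F=((\sigma_1,x_1),\dots,(\sigma_k,x_k))$ of strips $\sigma_a$ and vectors $x_a\in X$. For a block $b$, let
\[
K_b=\mathrm{absconv}\{x_a/\tau(e):\ 1\le a\le k,\ e\in\sigma_a\cap b\}.
\]
A vector $x$ \emph{fits} an entry $e$ at level $t$ if $x/\tau(e)\in tK_{b(e)}$. A vector $x\in X$ is \emph{plausible} for a strip if it fits all but at most $8\rho N/k$ entries of that strip at level $\rho$. The \emph{container} of $F$ is
\[
C_F=\{e\in E:\ \text{some vector plausible for $\sigma(e)$ does not fit $e$ at level $\rho^2$}\}.
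\]
\end{definition}

Containers can be computed without any queries. The set $\cF$ of all fingerprints satisfies $k\le\ln|\cF|\le k\ln(Am|X|)=\tO(k\rho)$. To \emph{sample at rate $q$} means to query each entry of $E$ independently with probability $q$. We use the rates
\[
q_1=\min\Big\{1,\frac{\ln(|\cH|/\beta_0)}z\Big\},\quad
q_2=\min\Big\{1,\frac{12\ln(2N/\beta_0)}\theta\Big\},\quad
q_3=\min\Big\{1,\frac{400\ln|\cF|}{s_0}\Big\}.
\]
Adding a row to $C$ means adding its entries in $E$.

\begin{algorithm}[ht]
\caption{\textsc{Screen}$(R,E,D)$: fitting a predictor and enclosing its gross entries}\label{alg:screen}
\begin{algorithmic}[1]
\State\label{l:fit} sample at rate $q_1$; choose $h\in\cH$ for which all sampled entries are clean
\State\label{l:mark} sample at rate $q_2$; $C\gets$ the union of the blocks with more than $q_2\theta/2$ sampled unclean entries
\For{$I$ iterations}
  \State\label{l:pick} sample at rate $q_3$; among the gross entries found outside $C$, pick $64k$ uniformly without replacement (all of them if there are fewer), and call their blocks \emph{picked}
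  \State\label{l:load} add to $C$ every row with more than $\lambda$ entries in picked blocks
  \State\label{l:read} in the rows with at most $\lambda$ such entries, query all of them; add to $C$ every row in which one is unclean
  \State\label{l:choose} sample again at rate $q_3$; choose $F\in\cF$ for which $C_F\setminus C$ contains the most sampled gross entries; add $C_F$ to $C$
\EndFor
\State \Return $(h,C)$
\end{algorithmic}
\end{algorithm}

\subsection{The analysis of Algorithm~\ref{alg:screen}}

\paragraph{Containers are small} This holds for every fingerprint, whether or not its vectors are the true ones.

\begin{lemma}\label{lem:small}
For every $F\in\cF$ we have $|C_F|\le\eta m_0D$.
\end{lemma}
\begin{proof}
Fix a strip and apply Lemma~\ref{lem:spanner} to its plausible vectors. Outside a set of at most $\rho\cdot8\rho N/k$ entries of the strip, all vectors of the spanner fit at level $\rho$. Each $K_b$ is convex and symmetric, so on these remaining entries every plausible vector fits at level $\rho^2$. There are at most $Am_0$ strips, and hence $|C_F|\le8A\rho^2Nm_0/k\le\eta m_0D$.
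\end{proof}

\paragraph{Few conflicts lead to a good container} An ordered pair of entries $(e,e')$ is a \emph{conflict} if the block of $e$ contains an unclean entry in the row of $e'$. The following lemma is the main step.

\begin{lemma}\label{lem:container}
Let $B\subseteq E$ be a nonempty set of gross entries. Suppose that at most a $1/(4k)$ fraction of the pairs in $B\times B$ are conflicts. Then some $F\in\cF$ satisfies $|C_F\cap B|\ge|B|/2$.
\end{lemma}
\begin{proof}
Draw $e_0,e_1,\dots,e_k$ independently and uniformly from $B$. Put $\sigma_a=\sigma(e_a)$ and $x_a=u_{\sigma_a}$. Let $F_a$ be the fingerprint formed by the $k$ pairs $(\sigma_{a'},x_{a'})$ with $a'\ne a$. We show that $e_0\in C_{F_0}$ with probability at least $1/2$. Since $e_0$ is independent of $F_0$, the lemma then follows by averaging.

Let $W_a$ be the number of entries of $\sigma_a$ that $x_a$ does not fit at level $\rho$ with respect to $F_a$. Fix a block $b$, and consider the family of vectors $x_a/\tau(e)$, indexed by those $a\in\{0,\dots,k\}$ for which $\sigma_a\cap b=\{e\}$ is nonempty. Take a spanner of this family. If the index $a$ is not in the spanner, then its vector lies in $\rho$ times the symmetric convex hull of the vectors with other indices. In other words, $x_a$ fits its entry in $b$ at level $\rho$ with respect to $F_a$.

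So each block contributes at most $\rho$ to $\sum_aW_a$, and $\sum_aW_a\le2\rho N$. The variables $W_0,\dots,W_k$ have the same distribution, which gives $\E W_0\le2\rho N/k$. By Markov's inequality, with probability at least $3/4$ the vector $x_0$ is plausible for $\sigma_0$ with respect to $F_0$.

By a union bound, with probability at least $3/4$ none of the pairs $(e_0,e_a)$ with $a\ge1$ is a conflict. Suppose that this happens, and let $j$ be the column of $e_0$. Every entry used to define $K_{b(e_0)}$ for $F_0$ is then clean. By Lemma~\ref{lem:labels}, $|\ip y{v_j}|\le1$ for each generator $y$ of $K_{b(e_0)}$, and hence for all $y\in K_{b(e_0)}$. On the other hand, $e_0$ is gross, so $|\ip{x_0}{v_j}|>\rho^2\tau(e_0)$. Thus $x_0$ does not fit $e_0$ at level $\rho^2$.

Both events hold with probability at least $1/2$, and together they imply $e_0\in C_{F_0}$.
\end{proof}

\paragraph{Reading blocks removes the conflicts} Lines~\ref{l:pick}--\ref{l:read} either cover half of the remaining gross entries or establish the hypothesis of Lemma~\ref{lem:container}.

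\begin{lemma}\label{lem:progress}
Let $B$ be the set of gross entries in $E\setminus C$ at the start of an iteration, and suppose that $|B|>s_0$. Conditionally on the past, with probability at least $1/2$ at most $\frac78|B|$ of them remain outside $C$ at the end of the iteration.
\end{lemma}
\begin{proof}
If $q_3<1$, then $q_3|B|\ge400k$. By Lemma~\ref{lem:chernoff}, Line~\ref{l:pick} finds at least $64k$ elements of $B$ except with probability $1/8$, and we condition on this. For either value of $q_3$, the picked entries now form a uniformly random subset of $B$ of size $64k$, or all of $B$.

For a row $i$, let $\pi_i$ be the fraction of $B$ that lies in row $i$. Let $y_i$ be the fraction of $e\in B$ whose block has an unclean entry in row $i$. If such an $e$ is picked, row $i$ is added to $C$ in Line~\ref{l:load} or Line~\ref{l:read}. Say that a row \emph{survives} if it is not added in these two lines. Then
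\[
\E\sum_{i\text{ survives}}\pi_iy_i\le\sum_i\pi_iy_i(1-y_i)^{64k}\le\frac1{64k}.
\]
Except with probability $1/4$, the sum is therefore at most $1/(16k)$. Assume that it is.

Let $B'$ be the part of $B$ in surviving rows. If $|B'|\le|B|/2$, we are done. Otherwise, the number of conflicts in $B'\times B'$ is at most
\[
|B|^2\sum_{i\text{ survives}}\pi_iy_i\le\frac{|B|^2}{16k}\le\frac{|B'|^2}{4k}.
\]
By Lemma~\ref{lem:container}, some container covers half of $B'$. If $q_3=1$, Line~\ref{l:choose} finds one that is at least as good.

If $q_3<1$, put $\mu=q_3|B'|\ge200\ln|\cF|$. The good container has more than $\mu/4$ sampled elements of $B'$, except with probability $e^{-\mu/16}$. A container that covers less than $1/8$ of $B'$ has fewer than $\mu/4$, except with probability $e^{-\mu/24}$. These failure probabilities sum to at most $2|\cF|^{-7}\le1/8$. When none of the failures occurs, the chosen container covers at least $1/8$ of $B'$. The total failure probability is at most $1/8+1/4+1/8$.
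\end{proof}

\paragraph{The guarantee of one call} We now combine these facts.

\begin{lemma}\label{lem:screen}
With probability at least $1-4\beta_0$, a call to \textsc{Screen} satisfies all of the following:
\begin{enumerate}
\item $|C|\le m_0D/4$;
\item at most $s_0$ entries of $E\setminus C$ are gross for $h$;
\item the call uses $\tO\big(A\rho^2(\ln|\cH|+\rho N)/s_0\big)$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Size.} Line~\ref{l:fit} can always choose $h^*$. A predictor with more than $z$ unclean entries in $E$ passes its test with probability at most $(1-q_1)^z\le\beta_0/|\cH|$. So, except with probability $\beta_0$, the chosen $h$ has at most $z$ unclean entries in $E$.

By Lemma~\ref{lem:chernoff} and a union bound over the blocks, except with probability $\beta_0$, Line~\ref{l:mark} takes every block with more than $\theta$ unclean entries and no block with at most $\theta/4$. (If $q_2=1$, this is certain.) It then takes at most $4z/\theta$ blocks, which contain at most $4zd/\theta=\eta m_0D$ entries.

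Now consider one iteration. The picked blocks have at most $64kd$ entries, so Line~\ref{l:load} adds at most $64kd/\lambda=\eta m_0$ rows. A picked block has an entry outside $C$, so it was not taken in Line~\ref{l:mark} and has at most $\theta$ unclean entries. Hence Line~\ref{l:read} adds at most $64k\theta=\eta m_0$ rows. Together with Lemma~\ref{lem:small}, this gives $|C|\le(3I+1)\eta m_0D\le m_0D/4$.

\emph{Gross entries.} Let $\Phi_t$ be the number of gross entries in $E\setminus C$ after $t$ iterations if this number exceeds $s_0$, and let $\Phi_t=0$ otherwise. The sequence is nonincreasing, and Lemma~\ref{lem:progress} gives $\E\Phi_{t+1}\le\frac{15}{16}\E\Phi_t$. Thus $\Pr[\Phi_I\ge1]\le mn\,e^{-I/16}\le\beta_0$.

\emph{Rounds.} Except with probability $\beta_0$, each of the $2I+2$ samples has at most $2qD+O(\ln(mI/\beta_0))$ entries in every row, where $q$ is its rate. This bounds the number of rounds it takes. We have
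\[
q_1D\le\frac{4\lambda\ln(|\cH|/\beta_0)}{\eta m_0},\qquad
q_2D\le\frac{12\lambda N\ln(2N/\beta_0)}{m_0},\qquad
q_3D=\tO\Big(\frac{k\rho D}{s_0}\Big).
\]
Line~\ref{l:read} takes at most $\lambda$ rounds. The bound follows from \eqref{eq:params} and $s_0\le m_0\le N$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:plain} and~\ref{thm:warped}]
With probability at least $1-\beta$, the conclusions of Lemma~\ref{lem:screen} hold for each of the first $J$ calls that are made. Assume this.

After a call, fewer than $m_0/2$ rows have more than $D/2$ open entries, because $|C|\le m_0D/4$. So there are at most $1+\log_2m$ calls for each value of $D$. Since $N/s_0\ge1$, the outer loop runs at most $1+\log_2n$ times. Thus there are at most $J$ calls in total.

By Lemma~\ref{lem:labels}, an entry closed with the value of $h$ has the required accuracy unless it is gross. Entries set to $Y$ are accurate because $\gamma\le\eps$. At most $Js_0$ rows contain an entry that was gross when it was closed, and at most $Js_0$ rows are abandoned. Hence all but $2Js_0=s$ rows are recovered.

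The last line of Algorithm~\ref{alg:complete} takes at most $N/s_0$ rounds, so the total is $\tO(A\rho^2(\ln|\cH|+\rho N)/s)$. We stop any run that exceeds this budget or $J$ calls. By Lemma~\ref{lem:net}, the budget is $\tO(r^3N/s)$ in the plain case and $\tO(\kappa^2r^6\eps^{-2}N/s)$ in the warped case.
\end{proof}

\section{The algorithm in the bandit model}\label{sec:bandit}

We first treat a synchronous model, in which every context pulls one arm in each \emph{sweep}. We then reduce random contexts to this model.

\subsection{The algorithm}
Each context $i$ keeps an incumbent arm $a_i$, whose \emph{gap} is $g_i=\max_jM(i,j)-M(i,a_i)$. We improve the incumbents by completing the matrix
\[
G(i,j)=M(i,j)-M(i,a_i).
\]
This matrix has entries in $[-1,1]$ and is $(r,\kappa)$-warped. Constant relative accuracy will suffice, which is why the links never have to be estimated accurately. We set $\eps=1/10$, $\gamma=\eps/(400\kappa r^2)$, $P=\lceil\log_2T\rceil+1$ and $\beta=1/(2TP^2)$. Let $\ell=C_0\ln(2\kappa rNT)$ for a large constant $C_0$.

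To answer a query $(i,j)$ with floor $\delta$, context $i$ pulls $j$ and $a_i$ alternately. After $t$ pairs of pulls, let $y_t$ be the average difference of the rewards, and let $c_t=2\sqrt{\ell/t}$. The context stops as soon as $c_t\le\gamma(|y_t|+\delta)/2$ and answers $Y(i,j)=y_t$. This takes at most $t_{\max}=\lceil16\ell/(\gamma\delta)^2\rceil$ pairs, so a round takes at most $2t_{\max}$ sweeps. Within one call of \textsc{Complete}, a repeated query gets the stored answer. Idle contexts pull their incumbents.

\begin{algorithm}[ht]
\caption{\textsc{WarpedBandit}: the synchronous model}\label{alg:bandit}
\begin{algorithmic}[1]
\State choose arbitrary incumbents $a_1,\dots,a_m$
\For{phases $p=1,\dots,P$, with $\alpha=2^{-p}$}
  \For{$\delta=1/2,1/4,\dots,\alpha$}
    \State run \textsc{Complete} on $G$ with floor $\delta$ and $s=m\alpha/\delta$, obtaining $\hG$
    \State for each $i$, let $j_i\in\arg\max_j\hG(i,j)$ and query $(i,j_i)$
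    \State for each $i$ with $Y(i,j_i)>\delta/4$, set $a_i\gets j_i$
  \EndFor
  \State pull the incumbents until the phase has lasted $H_p=\lceil2\Xi N/(m\alpha^2)\rceil$ sweeps
\EndFor
\end{algorithmic}
\end{algorithm}

We call one pass of the inner loop of Algorithm~\ref{alg:bandit} an \emph{update}. By Theorem~\ref{thm:warped}, an update uses $\tO(\kappa^2r^6)\cdot N\delta/(m\alpha)$ rounds. We fix $\Xi=\tO(\kappa^4r^{10})$, with $\Xi\ge\kappa^4r^{10}$, so that every update takes at most $\Xi N/(m\alpha\delta)$ sweeps. The updates of phase $p$ then fit into $H_p$ sweeps, and the $P$ phases last at least $T$ sweeps.

\subsection{The analysis}

For each update, attach a fresh stream of reward pairs to every entry. This defines $Y$ on all entries, queried or not, independently of the coins used by \textsc{Complete} in that update.

\begin{lemma}\label{lem:simulate}
With probability at least $1-1/T$, the following hold in every update. The matrix $Y$ satisfies Definition~\ref{def:model}, and all but $s$ rows are recovered. A query to $e$ uses $t$ pairs of pulls, where $t\,|G(e)|=O(\ell/(\gamma^2\delta))$.
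\end{lemma}
\begin{proof}
For a fixed entry and a fixed $t$, we have $\Pr[|y_t-G|>c_t]\le2e^{-\ell}$. Take a union bound over at most $P^2$ updates, $mn$ entries and $t\le t_{\max}$. Since $\delta\ge1/(4T)$, for large $C_0$ we get $|y_t-G|\le c_t$ throughout, except with probability $1/(2T)$.

At the stopping time, $c_t\le\gamma(|G|+c_t+\delta)/2$, and hence $|Y-G|\le c_t\le\gamma(|G|+\delta)$. Conversely, the stopping rule is met once $c_t\le\gamma(|G|+\delta)/3$. This gives $t\le1+36\ell/(\gamma^2(|G|+\delta)^2)$, which implies the bound on $t|G|$. Finally, the probability that \textsc{Complete} fails in some update with a valid $Y$ is at most $P^2\beta=1/(2T)$.
\end{proof}

\begin{lemma}\label{lem:gaps}
On the event of Lemma~\ref{lem:simulate}, no gap ever increases, and $\sum_ig_i\le(2p+1)m2^{-p}$ after phase $p$.
\end{lemma}
\begin{proof}
If $G(i,j_i)\le0$, then $Y(i,j_i)\le\gamma\delta<\delta/4$ and the incumbent is kept. So gaps never increase.

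Suppose that row $i$ is recovered in an update and that $g_i>\delta$. The largest entry of $G$ in this row is $g_i$, so $\hG(i,j_i)\ge0.9g_i-0.1\delta\ge0.8g_i$. It follows that $G(i,j_i)+0.1|G(i,j_i)|\ge0.7g_i$, and hence $G(i,j_i)>g_i/2$. Then $Y(i,j_i)>\delta/4$, so the incumbent changes and the gap is at least halved.

All gaps are at most $1$ when a phase starts. By induction, a row that has been recovered in every update of the phase so far has gap at most $\delta$ after the update with floor $\delta$. At most $m\alpha/\delta$ rows are missed for the first time in that update, and each has gap at most $2\delta$. They contribute at most $2m\alpha$ to the sum. There are $p$ updates, and the rows that are never missed contribute at most $m\alpha$.
\end{proof}

\begin{lemma}\label{lem:sync}
On the event of Lemma~\ref{lem:simulate}, for every $H\le T$ the total regret in the first $H$ sweeps is $\tO(\sqrt{\Xi NmH})$.
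\end{lemma}
\begin{proof}
A pull of arm $j$ by context $i$ has regret $g_i-G(i,j)$. Consider phase $p$. By Lemma~\ref{lem:gaps}, $\sum_ig_i\le4pm\alpha$ throughout the phase. The terms $g_i$ therefore contribute at most $4pm\alpha H_p=\tO(\Xi N/\alpha)$.

An update makes $\tO(\kappa^2r^6)\cdot N\delta/\alpha$ queries. By Lemma~\ref{lem:simulate}, each contributes $O(\ell/(\gamma^2\delta))$ through the terms $-G(i,j)$. The $p$ updates thus contribute $\tO(\Xi N/\alpha)$ as well.

If the last phase that has started is $p\ge2$, the total regret is $\tO(\Xi N2^p)$. Since $H\ge H_{p-1}$, we have $2^p\le2\sqrt{mH/(\Xi N)}$, and the claim follows. If only the first phase has started, then $mH\le mH_1\le9\Xi N$, and the regret is at most $mH\le3\sqrt{\Xi NmH}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
We may assume $T\ge m$, since otherwise the bound is trivial. Let $\omega=\lceil C_1\ln(2mT)\rceil$ for a large constant $C_1$. Play arbitrarily for the first $\lceil\omega\sqrt{mT}\rceil$ time steps, and let $\hat\nu$ be the empirical distribution of the contexts. Call context $i$ \emph{rare} if $\hat\nu_i<2/\sqrt{mT}$.

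By Lemma~\ref{lem:chernoff}, except with probability $1/T$, every rare context has $\nu_i\le4/\sqrt{mT}$, and every other context has $\hat\nu_i/\nu_i\in[1/2,2]$. We play arbitrarily on rare contexts, at an expected cost of at most $4\sqrt{mT}$. We group the other contexts by the value of $\lfloor\log_2\hat\nu_i\rfloor$. There are $O(\log(2mT))$ groups, and probabilities within a group differ by a factor of at most $8$.

Run a separate copy of Algorithm~\ref{alg:bandit} for each group. The rows of $M$ in a group still form an $(r,\kappa)$-warped matrix. For a group of $m'$ contexts, cut the sequence of its arrivals into windows of length $\omega m'$, extending the sequence beyond time $T$ for the analysis. Each window simulates one sweep: a context pulls its prescribed arm whenever it appears, and reports its first reward.

The expected number of appearances of a context in a window lies between $\omega/8$ and $8\omega$. Except with probability $1/T$, each context appears at least once and at most $16\omega$ times in each of the first $H=\lceil T/(\omega m')\rceil$ windows of its group. These windows cover the horizon, and $m'H\le2T$. By Lemma~\ref{lem:sync}, the regret of the group is then $\tO(\sqrt{\Xi NT})$, except with probability $1/T$.

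Summing over the groups gives $\tO(\sqrt{\Xi NT})=\tO(\kappa^2r^5\sqrt{NT})$. The failure events add $O(\log(2mT))$ to the expectation.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We show that the three restrictions in Theorem~\ref{thm:plain} are needed: the exceptional rows, adaptivity, and a noise level that decreases with the rank. The third construction uses nearly orthogonal vectors in the same way as \cite{DKWY20,LSW20}.

\begin{theorem}\label{thm:lower}
Let $m$ and $n$ be larger than a suitable constant, and let $\eps\le1/4$ and $\delta\le1/n$. Suppose that an algorithm makes at most $q$ queries in total and, on every instance of rank at most $r$, recovers all but $s$ rows with probability at least $2/3$.
\begin{enumerate}
\item If $s$ is an integer with $1\le s\le m/3$, then $q\ge mn/(9s)$, even for $r=1$ and $Y=G$.
\item If $s\le m/4$, $r\ge2$ and the queries are nonadaptive, then $q=\Omega(\gamma mn)$.
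\item If $s\le m/4$ and $r\ge C_2\gamma^{-2}\ln n$ for a large constant $C_2$, then $q=\Omega(mn)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Choose a set $S$ of $2s+1$ rows and a column $j$ uniformly at random. Let $G$ be $1$ on $S\times\{j\}$ and $0$ elsewhere. No output is acceptable for both $G$ and the zero matrix, since some row of $S$ would be recovered for both. Run the algorithm on both matrices with the same coins. Both runs succeed with probability at least $1/3$. They can differ only if the run on the zero matrix queries $S\times\{j\}$, which has probability at most $3sq/(mn)$.

(2) For each row, independently choose a uniform $z_i\in\{1,\dots,\lfloor n/2\rfloor\}$ and a uniform bit $b_i$. Let $G(i,j)=(2z_i-b_i-j)/n$, which has rank at most two. Put $Y(i,j)=(2z_i-j)/n$ if $|2z_i-j|\ge2/\gamma$, and $Y(i,j)=G(i,j)$ otherwise. In the first case the error is at most $1/n\le\gamma|G(i,j)|$, so $Y$ is valid.

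A fixed query falls into the second case with probability at most $9/(\gamma n)$. If $q\le\gamma mn/900$, then with probability at least $0.9$ this happens in at most $m/10$ rows. The bits of the other rows are independent of the answers. A recovered row determines $b_i$ through its entry in column $2z_i$. So, given everything except those bits, each of the other rows is missed independently with probability at least $1/2$. More than $m/4$ rows are then missed with probability $1-e^{-\Omega(m)}$.

(3) Random sign vectors show that there are unit vectors $x_1,\dots,x_n\in\R^{r-1}$ with $|\ip{x_j}{x_{j'}}|\le\gamma/2$ for $j\ne j'$. Choose a uniform column $\pi(i)$ independently for each row, and let $G(i,j)=(1-\ip{x_{\pi(i)}}{x_j})/2$. This matrix has rank at most $r$. The matrix $Y$ that is $0$ at the entries $(i,\pi(i))$ and $1/2$ elsewhere is valid.

In a recovered row, the smallest entry of $\hG$ is in column $\pi(i)$. Let the algorithm finish by querying the position of the smallest entry in every row. If $q\le mn/100$, it makes at most $mn/50$ queries, so at most $m/5$ rows receive more than $n/10$ queries. In any row, the first $\lfloor n/10\rfloor$ queries include $\pi(i)$ with probability at most $1/10$. The expected number of recovered rows is thus at most $0.3m$. By Markov's inequality, the success probability is at most $0.4$.
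\end{proof}

A round has at most $m$ queries, so the first part gives $\Omega(n/s)$ rounds. For fixed $r$ and $m=O(n)$, this matches Theorem~\ref{thm:plain} up to logarithmic factors.

\section{Conclusion}\label{sec:conclusion}
We have shown that low rank alone suffices for completion to relative accuracy on most rows, even after each row is distorted by an unknown link. This gives regret of order $\sqrt{(m+n)T}$, up to logarithmic factors, for a class of bandit problems whose reward matrices can have full rank. Three questions are left open.
\begin{enumerate}
\item Lines~\ref{l:fit} and~\ref{l:choose} of \textsc{Screen} search exponentially large families. We do not know whether the same query bounds can be achieved in polynomial time, even for fixed rank.
\item For constant $\eps$, we tolerate noise of order $r^{-2}$, while Theorem~\ref{thm:lower} rules out noise of order $\sqrt{(\log n)/r}$. The correct exponent is unknown. We also have no matching lower bounds for the powers of $r$ and $\kappa$ in the query and regret bounds.
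\item When $m$ is much larger than $n$, our upper bound has a term $m/s$ that the lower bound lacks.
\end{enumerate}

\end{document}
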